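# The Price of Fairness and Age-Aware Matching in MAB-Based Channel Scheduling for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous federated learning over unknown non-stationary channels, the server must learn which channels to use while keeping client updates fresh. Regret analyses measure staleness by the total Age of Information (AoI). However, convergence and fairness are measured by nonlinear functions of the clients' ages, and schedulers give the better channels to the staler clients. We show that each of these changes the learning rate. Consider $M$ clients, $N>M$ adversarial channels whose outages last at most $L$ rounds, and $T$ rounds. First, we classify all symmetric convex staleness costs of polynomial growth that penalize starving a client. Against the best fixed matching, the minimax regret is $\Theta(\sqrt T)$ if the cost is an affine function of the total AoI. For every other such cost it lies between $T^{2/3-O(1/L)}$ and $T^{2/3}$. This covers the squared average AoI, the AoI variance and the maximum AoI. Second, against the best age-aware matching, the same two-thirds bounds hold even for the total AoI, provided $M\ge3$ and $N\ge M+2$. The proofs construct channel sequences, fixed in advance, that charge the server for changing channels although the model has no switching cost.

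## I. Introduction

Federated learning trains a shared model from updates that clients upload to a server [2]. Over wireless links some uploads fail, and an asynchronous server proceeds with stale information. AoI is a common measure of this staleness [3]. When channel state information (CSI) is unavailable, keeping AoI small becomes a multi-armed bandit (MAB) problem.

Bhandari et al. [4] introduced AoI regret for stationary channels, and Atay et al. [5] studied several sources. Song et al. [6] considered non-stationary channels. Wang et al. [7] treated drifting Bernoulli channels and showed that AoI regret and throughput regret agree there up to a logarithmic factor. Their $T^{2/3}$ rate comes from tracking a moving oracle, whereas our benchmarks keep the same channels throughout. Banerjee et al. [8] studied competitive ratios on adversarial channels. Tripathi and Modiano [9] let an adversary choose the AoI cost functions.

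Our starting point is the work of Li et al. [1], who schedule $M$ federated clients on $N$ adversarial channels and state a $\sqrt T$ regret bound for the total AoI. Three parts of their framework go beyond that bound. Their convergence estimate involves the *squared* average AoI. They measure unfairness by the *variance* of the ages. They also rank the selected channels and favor lagging clients in the *matching*. It is therefore natural to ask whether these objectives, and this type of policy, can be learned at the rate $\sqrt T$.

The closest results come from bandits with memory. Arora et al. [10] obtained $O(T^{2/3})$ regret by batching. Dekel et al. [11] proved that this rate is optimal, up to logarithms, under switching costs. In [12] they simulated a switching cost by randomly placed perturbations when a single player's loss is the minimum or maximum of two consecutive values. We use the theorem of [11] and this idea from [12]. Our setting has further obstacles. The server observes several channels at once, it can permute clients among them, and the adversary cannot tell which client uses which channel.

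To our knowledge, no regret lower bound of order above $\sqrt T$ was known for the problems below. Our contributions are as follows.

- We classify convex staleness costs. Up to an affine change, the total AoI is the only one with regret $O(\sqrt T)$ for every outage bound. Adding any positive multiple of the variance moves the exponent to $2/3-O(1/L)$.
- We prove that competing with age-aware matchings has exponent $2/3-O(1/L)$ for a broad class of monotone costs, including the total AoI, given at least three clients and two spare channels.
- We give algorithms attaining the exponents $1/2$ and $2/3$.

Section II describes the model and Section III states the results. Section IV constructs the hard channel sequences. Section V applies them and gives the algorithms. Section VI concludes.

## II. System Model

### A. Procedure of Client Uploads

Write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$. In round $t\in[T]$ the server assigns distinct channels from $[N]$ to the $M$ clients. Channel $j$ is Good if $X_t(j)=1$ and Bad if $X_t(j)=0$. An upload succeeds exactly when its channel is Good. Starting from $a_i(0)=1$, the AoI of client $i$ is

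$$
a_i(t)=\begin{cases}1,&\text{if its upload in round } t \text{ succeeds},\\ a_i(t-1)+1,&\text{otherwise.}\end{cases}
$$

Let $S_t$ be the set of scheduled channels. For $j\in S_t$, let $A_t(j)=a_i(t-1)$, where $i$ is the client placed on $j$ in round $t$. After the round, the server observes $X_t(j)$ for $j\in S_t$ only.

### B. Non-stationary Wireless Network

As in the extremely non-stationary model of [1], an adversary fixes the whole sequence $X$ in advance. We call $X$ *$L$-bounded* if no channel is Bad for more than $L$ consecutive rounds. For example, Bernoulli channels whose means vary arbitrarily above a positive constant are $O(\log T)$-bounded with high probability.

## III. Problem Formulation and Main Results

### A. Problem Formulation

A *staleness cost* is a symmetric function $\Phi$ of the $M$ ages. A policy $\pi$ pays $J_\pi=\sum_{t=1}^T\Phi(\mathbf a(t))$. Each injective list of channels $\sigma:[M]\to[N]$ defines two benchmark policies.

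- The **fixed matching** always puts client $r$ on channel $\sigma(r)$.
- The **age-aware matching** puts the $r$-th stalest client on channel $\sigma(r)$ in every round. Tie-breaking does not affect its cost.

The first is the usual fixed benchmark for adversarial bandits. The second is the matching rule of [1, Sec. V] with a fixed channel ranking and with priority determined by AoI. Define

$$
R^{\rm fix}(T,L)=\inf_\pi\ \max_{X\ L\text{-bounded}}\Big(\mathbb E[J_\pi]-\min_{\pi'\text{ fixed matching}}J_{\pi'}\Big).
$$

Define $R^{\rm age}(T,L)$ in the same way with age-aware matchings. The infimum is over all randomized causal policies, which know $\Phi$, $T$ and $L$ and may reassign clients freely. Asymptotic statements are for $T\to\infty$ with $\Phi,M,N$ fixed.

### B. Minimax Regret

**Assumption 1 (Convex cost).** $\Phi$ is continuous, convex and polynomially bounded on $[1,\infty)^M$, and $\Phi(x,1,\dots,1)\to\infty$ as $x\to\infty$.

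**Theorem 1.** *Let $1\le M<N$ and let Assumption 1 hold.*

1. *If $\Phi(\mathbf a)=c_0+c_1\sum_i a_i$ on $\mathbb N^M$, then $R^{\rm fix}(T,L)=\Theta(\sqrt T)$ for every fixed $L\ge1$.*
2. *Otherwise there is $\kappa=\kappa(\Phi,M,N)$ such that, for every fixed $L\ge2\kappa$,*

$$
\Omega\big(T^{2/3-\kappa/L}\big)\le R^{\rm fix}(T,L)\le O\big(T^{2/3}\big).\tag{1}
$$

**Remark 1.** The second case contains the squared average $\bar a^2$ from the convergence bound of [1]. For $M\ge2$ it also contains the fairness measure $\sum_i(a_i-\bar a)^2$ of [1], the maximum AoI, every $\ell_p$ norm with $p>1$, and the Gini sum $\sum_{i,j}|a_i-a_j|$. The same holds for the total AoI plus any positive multiple of one of these.

**Assumption 2 (Monotone cost).** $\Phi$ is nondecreasing on $\mathbb N^M$, and $\Phi(x+1,\mathbf b)>\Phi(x,\mathbf b)$ whenever $x\ge\max\mathbf b$.

**Theorem 2.** *Let $M\ge3$, $N\ge M+2$, and let Assumption 2 hold. Then there is $\kappa$ such that (1) holds for $R^{\rm age}(T,L)$ for every fixed $L\ge2\kappa$. In particular, this applies to the total AoI.*

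**Corollary 1.** *In Theorem 1(2), and in Theorem 2 for polynomially bounded $\Phi$, the minimax regret is $T^{2/3+o(1)}$ whenever $L\to\infty$ and $L=T^{o(1)}$.*

These results are proved in Section V.

**Remark 2.** We prove Theorem 1(1) directly and do not use [1, Theorem 3]. That proof replaces a client's AoI by the reciprocal of its success frequency, which is not valid for arbitrary sequences. The periodic patterns $1010$ and $1100$ have the same frequency, but their average AoIs are $3/2$ and $7/4$.

## IV. Regret Analysis in Extremely Non-Stationary Environments

We construct a random $L$-bounded sequence that does not depend on the policy. By fixing the policy's random seed, it suffices to treat deterministic policies. Below, $c,C>0$ are constants that may change from line to line. They may depend on $\Phi,M,N,L$, but not on $T$ or the policy.

### A. The Channel Process

In a *calm* round all channels are Good. In a *noisy* round their states are independent fair bits. A *burst* of order $k\in[M]$ lasts $W$ rounds and has three parts.

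1. **Probe round.** A $k$-set $F\subseteq[N]$ is drawn uniformly, and channels outside $F$ are Good. The set $D\subseteq F$ of Bad channels has probability $2^{-k}\big(1+\theta(-1)^{k-|D|}\big)$. We call $\theta\in[-1,1]$ the *tilt*.
2. **Script.** A script is a possibly empty sequence $p=(p_1,\dots,p_n)$. In its $v$-th round, each channel is independently Good with probability $p_v$. For Theorem 2 only, we also allow the *relay script*, a single round in which only channel 1 is Good.
3. **Calm rounds.** At least two calm rounds complete the burst.

Each burst draws its order and script uniformly from a finite menu. The menu and $W$ will depend only on $\Phi,M,N$.

Let $L\ge6W$ and $\epsilon=T^{-8/L}$, with $T$ large enough that $\epsilon\le1/2$. Time is divided into *blocks*. Each block is a possibly empty *run* of noisy rounds followed by one burst. Until the burst starts, each round is noisy with probability $\epsilon$ and otherwise starts the burst. After $L-W$ noisy rounds the burst starts with certainty.

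The tilt may depend on the block index, the menu item, $F$, and the channel states in the current run. Blocks have length at most $L$. Hence the sequence is $L$-bounded, and all ages are at most $L$ under every policy.

Let $B_t$ indicate that a burst starts in round $t$. Let $\mathcal G_t$ be generated by $B_1,\dots,B_t$ and the observations before round $t$. Every block starts with all ages equal to 1, and the run lengths are independent of the noisy bits. This gives two facts.

- **(F1)** Given the run lengths, the clients' outcomes in a run are independent fair bits under every policy. Thus $\mathbb E[B_tf(\mathbf a(t-1))]$ is policy-independent for every function $f$.
- **(F2)** Given $\mathcal G_t$, the unobserved states in the current run are independent fair bits.

In a relay round, we charge every policy as if it had put a stalest client on channel 1. Under Assumption 2 this can only lower its cost. The charge is exact for an age-aware matching with $\sigma(1)=1$. Whenever the relay script is used, our benchmarks will be of this kind.

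### B. Problem Transformation

Let $\Gamma_p(D)$ be the expected cost of a burst with script $p$, given that clients of ages $A_i$, $i\in D$, fail in the probe round and all others succeed. It does not depend on the policy. Put

$$
G_{k,p}(A_1,\dots,A_k)=\sum_{D\subseteq[k]}(-1)^{k-|D|}\,\Gamma_p(D).
$$

Calm rounds cancel from this sum. A **feature of order $k$** is a finite linear combination of the functions $G_{k,p}$. Features are symmetric in their arguments.

**Lemma 1.** *For $r\in\mathbb N$ and $\mathbf b\in[r]^{M-k}$, the function*

$$
\phi_{r,\mathbf b}(A_1,\dots,A_k)=\sum_{D\subseteq[k]}(-1)^{k-|D|}\,\Phi\big(r+A_1\mathbb I_{1\in D},\dots,r+A_k\mathbb I_{k\in D},\mathbf b\big)\tag{2}
$$

*is a feature of order $k$ that does not use the relay script.*

*Proof:* For $r=1$, take the empty script. For $r\ge2$, let $p$ have length $r-1$, and let $p'$ be $p$ without its last entry. Then $G_{k,p}-G_{k,p'}$ is the alternating sum of the expected costs in the last round of $p$.

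Use the same scripted client outcomes for every $D$. If one of the $k$ clients succeeds during the script, its age no longer depends on $D$, and the sum cancels. The other clients have independent ages with a common law $\nu$ on $[r]$, where $\nu(r)=\prod_v(1-p_v)$. Hence

$$
G_{k,p}-G_{k,p'}=\nu(r)^k\sum_{\mathbf b\in[r]^{M-k}}\Big(\prod_i\nu(b_i)\Big)\phi_{r,\mathbf b}.
$$

Every fully supported law $\nu$ arises from some $p$. By homogeneity, the last sum is therefore a feature for every positive vector $\nu$. By polynomial interpolation, its coefficients as a polynomial in $\nu$ are features too. Since $\Phi$ is symmetric, these are positive multiples of the functions $\phi_{r,\mathbf b}$. ∎

Fix a finite list of features, and a menu containing the functions $G_{k,p}$ needed to express them. A **toll** is a quantity

$$
\Theta_t=\sum_\phi\ \sum_{F\subseteq S_t,\ |F|=\operatorname{order}(\phi)}w_t(\phi,F)\,\phi\big(A_t(F)\big),\qquad A_t(F)=(A_t(j))_{j\in F}.
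$$

Its coefficients are defined for all $F\subseteq[N]$ of the right size. They may depend only on the block index and the states in the current run. Write

$$
\operatorname{Gap}_\Theta(\pi,\pi')=\mathbb E\sum_{t\le T}B_t\big(\Theta_t^\pi-\Theta_t^{\pi'}\big).
$$

The next lemma says that the adversary can impose any toll.

**Lemma 2.** *If $|w_t(\phi,F)|\le\Lambda$, the tilts can be chosen so that, for every policy $\pi$ and benchmark $\pi'$,*

$$
\mathbb E[J_\pi-J_{\pi'}]\ge\frac c\Lambda\operatorname{Gap}_\Theta(\pi,\pi')-C.
$$

*The tilt used with a set $F$ depends on the toll only through $w_t(\cdot,F)$.*

*Proof:* By (F1), noisy rounds have policy-independent expected cost. Consider a burst starting at $t$, and condition on the past. Its expected cost is affine in the tilts.

With zero tilts, the probe round is exchangeable across channels. The expected cost is then a function of $\mathbf a(t-1)$ alone, and it cancels between the two policies by (F1).

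Now fix the menu item $(k,p)$ and the set $F$. If $F\not\subseteq S_t$, summing over the state of an unscheduled channel of $F$ removes the tilt. If $F\subseteq S_t$, the tilt adds $2^{-k}\theta\,G_{k,p}(A_t(F))$ to the expected cost.

Expand $\sum_\phi w_t(\phi,F)\phi$ in the functions $G_{k,p}$. Take $\theta$ to be the coefficient of $G_{k,p}$ multiplied by $2^k\binom Nk\delta/\Lambda$, where the constant $\delta>0$ ensures $|\theta|\le1$. Averaging over $F$ and the menu adds exactly $(c/\Lambda)\Theta_t$. A burst cut off by the horizon contributes an error of at most $C$. ∎

### C. Charging for Channel Changes

Tolls apply only when a burst starts, so we must show that the server can rarely rule this out. For $t>L$, let $\tau=\tau(t)\le t-2$ be the last round such that all clients succeed in both $\tau$ and $\tau+1$. Every block ends with two calm rounds, so $\tau$ exists and $\tau\ge t-L-1$. Let

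$$
\mathcal N_t=\{\text{rounds }\tau,\dots,t-1\text{ are noisy and }B_t=1\},\qquad \rho=2^{-ML-1}\epsilon^{2W}.
$$

**Lemma 3.** *For any tilts, any $t>L$, and any event $\mathcal D$ determined by the observations before round $t$,*

$$
\mathbb P(\mathcal D\cap\mathcal N_t)\ge\rho\,\big(\mathbb P(\mathcal D)-1/T\big).
$$

*Proof:* See Appendix A.

Round $t\ge2$ is a *change* if $S_t\ne S_{t-1}$. It is a *first change* if, in addition, $t>L$ and $S_{\tau+1}=\dots=S_{t-1}$. Let $U$ and $U_1$ count changes and first changes. For a change at $t\ge2L$, the earliest change in $[\tau(t)+2,t]$ is a first change and lies fewer than $L$ rounds before $t$. Therefore

$$
U\le L(U_1+2).\tag{3}
$$

Fix two benchmarks $\pi^0,\pi^1$ of the same kind, with lists $\sigma^0,\sigma^1$ and channel sets $S^0\ne S^1$. Round $t$ is *regular* if $S_t\in\{S^0,S^1\}$. Let $I$ count the irregular rounds. Put $U^+=U$ if $|S^0\setminus S^1|=1$, and $U^+=U+I$ otherwise.

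A toll is a **deterrent** if its coefficients are bounded by $C\rho^{-2}$ and, for all tilts, all policies $\pi$ and $g\in\{0,1\}$,

$$
\operatorname{Gap}_\Theta(\pi,\pi^g)\ge\mathbb E[U^+]-C\rho^{-2}.\tag{4}
$$

**Lemma 4.** *Suppose that a deterrent exists and that the list contains a feature $h$ of order one with $h(1)\ne0$. Then every policy has regret at least $c\rho^2T^{2/3}/\log T-C$ against $\pi^0$ or $\pi^1$ on some $L$-bounded sequence.*

*Proof:* See Appendix B.

Since $\rho^2$ is a constant multiple of $T^{-32W/L}$, Lemma 4 gives the lower bound in (1) with $\kappa=33W$.

We now build two deterrents. They use the spherical and quadratic scoring rules of probabilistic forecasting [13]. For a nonzero vector $V$, write $\bar V=V/\|V\|$.

**Lemma 5.** *Suppose that the coordinates of $V:\mathbb N\to\mathbb R^2\setminus\{0\}$ are features of order one, and that $\bar V(1)\ne\bar V(2)$. Then any two fixed matchings with $|S^0\setminus S^1|=1$ have a deterrent.*

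*Proof:* Let $\alpha_j$ be the age after round $t-1$ of a client that always uses channel $j$. When $B_t=1$, it is determined by the current run. Take

$$
\Theta_t=-\sum_{j\in S_t}\big\langle V(A_t(j)),\bar V(\alpha_j)\big\rangle.
$$

By (F1), adding $\sum_i\|V(a_i(t-1))\|$ does not change the gap. The toll then becomes

$$
\sum_{j\in S_t}\|V(A_t(j))\|\,\Big(1-\big\langle\bar V(A_t(j)),\bar V(\alpha_j)\big\rangle\Big).
$$

This is nonnegative and vanishes for a fixed matching. Since ages are at most $L$, it is at least $c$ whenever $\bar V(A_t(j))\ne\bar V(\alpha_j)$ for some $j\in S_t$.

Suppose that $t$ is a first change and $\mathcal N_t$ holds. Take $j\in S_t\setminus S_{t-1}$. Its state in round $t-1$ is unobserved. Its state in round $t-2$ is either unobserved or known to be Good. By (F2), each of $\alpha_j=1$ and $\alpha_j=2$ has conditional probability at least $1/4$. At least one of them gives a direction different from $\bar V(A_t(j))$.

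Lemma 3 now gives $\operatorname{Gap}_\Theta\ge c\rho(\mathbb E[U_1]-1)$. Multiply the toll by a large constant times $1/\rho$ and use (3). ∎

Lemma 5 does not cover the maximum AoI, whose features of order one are all multiples of $A$. Nor does it cover age-aware benchmarks. For these we must also control how the server permutes its clients.

Call the positions $r\in[M]$ of the two lists *slots*. Assume that every slot is either *shared*, meaning $\sigma^0(r)=\sigma^1(r)$, or *private*, meaning $\sigma^g(r)\notin S^{1-g}$ for both $g$.

Let $z$ be a binary array with one row per round and one column per slot. Start with all ages equal to 1 and run the benchmark with slot outcomes $z$. Let $\boldsymbol\alpha(z)\in\mathbb N^M$ list the ages that it places in the slots in the next round. This map is the same for $\pi^0$ and $\pi^1$.

**Lemma 6.** *A deterrent exists if the following three objects exist.*

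- *(a) A positive injective feature $h$ of order one.*
- *(b) A positive feature $u$ of some order $k\ge2$.*
- *(c) A nowhere-zero vector function $V$ on $\mathbb N^M$, each of whose coordinates is a feature evaluated on a set of slots containing a private slot, with the following property. Whenever a row of $z$ has all shared entries equal to 1, the direction $\bar V(\boldsymbol\alpha(z))$ can be changed by altering only private entries in that row and later rows.*

*Proof:* See Appendix C.

## V. Channel Scheduling with Fairness and Age-Aware Matching

### A. Lower Bound for Convex Costs

*Proof of the lower bound in Theorem 1(2):* Use the fixed matchings

$$
\sigma^0=(1,\dots,M-1,M),\qquad \sigma^1=(1,\dots,M-1,M+1).
$$

By Assumption 1, for large $r_0$ the feature $h(A)=\Phi(r_0+A,\mathbf 1)-\Phi(r_0,\mathbf 1)$ is positive and strictly increasing. By Lemma 4, it suffices to find a deterrent.

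*Step 1: The stalest client.* Suppose that some order-one feature $\phi=\phi_{r,\mathbf b}$ has $\phi(2)h(1)\ne\phi(1)h(2)$. Then Lemma 5 applies to $V=(h,\phi)$, and we are done.

Otherwise, for every $\mathbf b\in\mathbb N^{M-1}$, the increments of $\Phi(x,\mathbf b)$ over integers $x\ge\max\mathbf b$ form a geometric sequence with ratio $h(2)/h(1)-1$. For $\mathbf b=\mathbf 1$ and $x\ge r_0$, the increments are positive, nondecreasing and polynomially bounded. The ratio is therefore 1. So $\Phi(x,\mathbf b)$ is affine in the integer $x\ge\max\mathbf b$, with some slope $s(\mathbf b)$.

For any point $\mathbf y$ and any such $\mathbf b$, continuity and convexity give

$$
\Phi(\mathbf y+\mathbf e_1)=\lim_{n\to\infty}\Phi\Big(\big(1-\tfrac1n\big)\mathbf y+\tfrac1n(n,\mathbf b)\Big)\le\Phi(\mathbf y)+s(\mathbf b).
$$

Hence all the slopes equal one number $c_1>0$. By symmetry, raising any age by one raises $\Phi$ by at most $c_1$.

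*Step 2: The first rank that is weighted differently.* Call $k\in[M]$ *full* if $\Phi(\mathbf a+\mathbf e_k)-\Phi(\mathbf a)=c_1$ whenever both $\mathbf a$ and $\mathbf a+\mathbf e_k$ are nonincreasing vectors in $\mathbb N^M$. By Step 1, rank 1 is full. If every rank were full, $\Phi$ would be affine in the total AoI on $\mathbb N^M$.

Let $k\ge2$ be the smallest rank that is not full. Let $\mathbf a$ witness this, and put $r=a_k$ and $\mathbf b=(a_{k+1},\dots,a_M)$. Ranks $1,\dots,k-1$ are full, so for all integers $x_1,\dots,x_k\ge r$,

$$
\Phi(x_1,\dots,x_k,\mathbf b)=c_1\sum_{i\le k}x_i-\psi\big(\min_i x_i\big),\qquad \psi(x)=c_1kx-\Phi(x,\dots,x,\mathbf b).
$$

By Step 1, $\psi$ is nondecreasing on the integers. By the choice of $\mathbf a$, we have $\psi(r+1)>\psi(r)$.

Substitute this expression into (2). The linear part cancels because $k\ge2$. The minimum equals $r$ unless $D=[k]$. Thus

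$$
u(A_1,\dots,A_k):=-\phi_{r,\mathbf b}(A_1,\dots,A_k)=\psi\big(r+\min_iA_i\big)-\psi(r)>0.
$$

*Step 3: Condition (c).* Only slot $M$ is private. Take

$$
V(\mathbf A)=\big(h(A_M),\,u(A_1,\dots,A_{k-1},A_M)\big).
$$

Let a row of $z$ have all shared entries equal to 1, and put $m=\min_{i<k}\alpha_i(z)$. From that row on, fill column $M$ in two ways. Copying the column of a slot that attains the minimum gives $\alpha_M=m$. Filling with zeros gives $\alpha_M>m$.

The two resulting values of $V$ have the same positive second coordinate and different first coordinates. Their directions differ, so Lemma 6 applies. ∎

### B. Lower Bound for Age-Aware Matching

*Proof of the lower bound in Theorem 2:* Use the age-aware matchings

$$
\sigma^0=(1,2,3,4,\dots,M),\qquad \sigma^1=(1,M+1,M+2,4,\dots,M).
$$

Both lists begin with channel 1, so the relay script is allowed. Slots 2 and 3 are private. By Assumption 2, $h(A)=\Phi(1+A,1,\dots,1)-\Phi(\mathbf 1)$ satisfies condition (a).

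Consider the relay round of a burst of order two. If both probed clients failed, the ages after this round are $(2+\min(A_1,A_2),2,\dots,2,1)$, up to order. In the other three cases they are $(2,\dots,2,1)$. Subtracting the feature of the empty script from that of the relay script gives

$$
u(A_1,A_2)=\psi\big(\min(A_1,A_2)\big),\qquad \psi(x)=\Phi(2+x,2,\dots,2,1)-\Phi(2,\dots,2,1).
$$

The function $\psi$ is positive and strictly increasing on $\mathbb N$, so condition (b) holds.

Take $V(\mathbf A)=\big(h(A_2),u(A_2,A_3),\dots,u(A_2,A_M)\big)$. The vector $\boldsymbol\alpha=\boldsymbol\alpha(z)$ is nonincreasing, so

$$
V(\boldsymbol\alpha)=\big(h(\alpha_2),\psi(\alpha_3),\dots,\psi(\alpha_M)\big).
$$

Let $n\le M-2$ be the number of shared zeros in the last row of $z$, and put $n'=\max(n,1)$. Since $M\ge3$, we have $n'\le M-2$. By choosing the two private entries of this row, we can make its number of zeros equal to $n'$ or to $n'+1$.

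In both cases $\alpha_M=1$, so the last coordinate of $V$ is $\psi(1)>0$. However, $\alpha_{n'+1}=1$ in the first case and $\alpha_{n'+1}>1$ in the second, where $2\le n'+1\le M-1$. The two directions differ. Condition (c) holds, and Lemmas 6 and 4 finish the proof. ∎

### C. Scheduling Algorithms

The general upper bound uses the batching method of [10].

**Theorem 3.** *Let $H=M(L+1)$ and $\Phi_L=\max_{\mathbf a\in[2H]^M}|\Phi(\mathbf a)|$. For every staleness cost, both minimax regrets are $O(L\Phi_LT^{2/3})$, with a constant depending only on $M$ and $N$.*

*Proof:* Suppose that an age-aware matching $\sigma$ is followed from round $s$ on. Let $n_s(t)$ count the clients with no success in rounds $s,\dots,t$. These are the stalest clients, so

$$
n_s(s-1)=M,\qquad n_s(t)=n_s(t-1)-\sum_{r\le n_s(t-1)}X_t(\sigma(r)).
$$

This recursion does not involve the history before $s$. It reaches zero within $H$ rounds, because $\sigma(1)$ is Good at least once in every $L+1$ rounds. The numbers $n_s(t)$ determine the multiset of ages. So after following the benchmark for $H$ rounds, the server pays exactly the benchmark's cost. The same is immediate for a fixed matching.

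Divide time into batches of length $B=H\lceil T^{1/3}\rceil$. In each batch, follow a benchmark chosen by Exp3 [14]. All ages stay below $2H$. Give Exp3 the cost of the batch without its first $H$ rounds. This cost depends only on $X$ and the chosen benchmark.

Exp3 has regret $O(\Phi_L(\sqrt{BT}+B))$ on these costs. The omitted rounds add $O(\Phi_LH\lceil T/B\rceil)$. ∎

This proves the upper bounds in Theorem 1(2) and Theorem 2. Corollary 1 follows from Theorem 3 and the lower bounds, since minimax regret is nondecreasing in $L$.

For the total AoI, batching can be avoided. Algorithm 1 moves each client with probability equal to the reciprocal of its age, as in reservoir sampling [15]. It handles delayed feedback with interleaved copies of exponential weights, as in [16].

**Algorithm 1: Age-weighted resampling**

Start from any assignment $S_0$. Keep $L$ copies of exponential weights over the $M$-subsets of $[N]$, with uniform initial weights and rate $\eta=\sqrt{2\ln N/(3MNL^2T)}$. In round $t$:

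1. Draw a target set $S_t^*$ from copy $t\bmod L$. Let $q_t(j)$ be the probability that it contains $j$.
2. Pair $S_{t-1}\setminus S_t^*$ bijectively with $S_t^*\setminus S_{t-1}$. Pair each channel of $S_{t-1}\cap S_t^*$ with itself.
3. With probability $1/a_i(t-1)$, client $i$ moves to the partner of its channel and takes the label $t$. Otherwise it keeps its channel and label.
4. After the uploads, set $m_{s,t}(j)=a_i(t)-1$ if client $i$ used channel $j$ with label $s$. Set $m_{s,t}(j)=0$ if there is no such client.
5. If $s=t-L+1\ge1$, put $\hat d_s(j)=\sum_{v=s}^t m_{s,v}(j)/q_s(j)$. Update copy $s\bmod L$ with the loss $\sum_{j\in S}\hat d_s(j)$ for each set $S$.

The pairing ensures that clients never collide.

**Theorem 4.** *For $\Phi(\mathbf a)=\sum_ia_i$, Algorithm 1 has regret at most $L^2\sqrt{6M^3NT\ln N}$ against every fixed matching on every $L$-bounded sequence.*

*Proof:* See Appendix D.

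It remains to prove the lower bound in Theorem 1(1). Let odd rounds be noisy and even rounds calm. All policies then have the same expected cost. The costs of two fixed matchings that differ in one channel differ by $c_1>0$ times a centered random walk with $\lceil T/2\rceil$ steps. The better of the two therefore beats the common mean by $\Omega(\sqrt T)$ in expectation. This completes the proof of Theorem 1.

## VI. Conclusions

On adversarial channels, square-root regret is special to the total AoI measured against fixed matchings. Every other cost satisfying Assumption 1 has exponent $2/3-O(1/L)$. With at least three clients and two spare channels, the same is true of the total AoI measured against age-aware matchings. These results concern staleness costs and do not give a lower bound on the training loss itself.

Two questions remain open. For fixed $L$, we do not know whether the term $\kappa/L$ can be removed. For age-aware matchings, we do not settle the cases $M=2$ and $N=M+1$.

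## Appendix A: Proof of Lemma 3

Let $\mathcal E$ be the event that one of the first $T$ blocks has a run of length at least $L/4$. Then $\mathbb P(\mathcal E)\le T\epsilon^{L/4}=1/T$.

Call a round *free* if it is noisy or starts a burst. Whether a round is free is determined by the earlier rounds. Any $W$ consecutive rounds contain a free round.

Fix an observation sequence $o\in\mathcal D$ for rounds $1,\dots,t-1$. It determines $\tau$ and the assignments. Let $s\le\tau$ be the first free round not earlier than $\max(1,\tau-W+1)$. Condition on the complete history $\mathcal H$ of the channel process before $s$, and suppose that $\mathbb P(o,\mathcal E^c\mid\mathcal H)>0$.

Then $\mathcal H$ ends with fewer than $L/4$ consecutive noisy rounds. Also $t-\tau<L/4+W+1$, because blocks are shorter than $L/4+W$ on $\mathcal E^c$. Thus $t-s<L/4+2W$. Making all of the rounds $s,\dots,t-1$ noisy produces a run shorter than $L/2+2W\le L-W$, which is allowed. Since $t-s\le t-\tau+W-1$,

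$$
\mathbb P(o,\mathcal N_t\mid\mathcal H)\ge\tfrac12\big(2^{-M}\epsilon\big)^{t-s}\ge2^{-ML-1}\epsilon^{\,t-\tau+W-1}.
$$

On the other hand, by the definition of $\tau$, the observations $o$ imply that no burst ends in $[\tau+2,t-1]$. So the rounds $\tau+2,\dots,t-W$ must be noisy, and

$$
\mathbb P(o\mid\mathcal H)\le\epsilon^{\,t-\tau-W-1}.
$$

This bound also holds when its exponent is negative. Hence $\mathbb P(o,\mathcal N_t\mid\mathcal H)\ge\rho\,\mathbb P(o,\mathcal E^c\mid\mathcal H)$ for every $\mathcal H$. Averaging over $\mathcal H$ and summing over $o\in\mathcal D$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

We use the two-armed case of the following result.

**Theorem (Dekel et al. [11, Theorem 2 and Fig. 1]).** *For $n_0\ge6$, there are a random arm $\chi\in\{0,1\}$ and random losses $\ell_1,\dots,\ell_{n_0}:\{0,1\}\to[0,1]$, with $\ell_n(\chi)\le\ell_n(1-\chi)$ for all $n$, such that the following holds. Every player who chooses arms $x_n$ and observes only $\ell_n(x_n)$ satisfies*

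$$
\mathbb E\Big[\sum_{n\le n_0}\big(\ell_n(x_n)-\ell_n(\chi)\big)+1+\sum_{n=2}^{n_0}\mathbb I_{x_n\ne x_{n-1}}\Big]\ge\frac{n_0^{2/3}}{100\log_2n_0}.\tag{5}
$$

The theorem is stated there for deterministic players and extends to randomized players by averaging.

*The toll.* Take $n_0=\lfloor T/L\rfloor$, and let $t_n$ be the first round of block $n$. Define

$$
\lambda_n(j)=\begin{cases}0,&j\in S^0\cap S^1,\\ 1+\ell_n(g),&j\in S^g\setminus S^{1-g},\\ 3,&j\notin S^0\cup S^1.\end{cases}
$$

If block $n\le n_0$ has an empty run, add $\sum_{j\in S_t}\lambda_n(j)h(A_t(j))/h(1)$ to the deterrent at $t=t_n$. All ages equal 1 at that time, so the added toll is $\sum_{j\in S_t}\lambda_n(j)$. For each realization of the losses, impose the combined toll by Lemma 2 with $\Lambda=C\rho^{-2}$.

Put $\Delta_n=\sum_{j\in S_{t_n}}\lambda_n(j)-\sum_{j\in S^\chi}\lambda_n(j)$. It has three properties.

- $\Delta_n\ge0$, because $S^\chi$ consists of $M$ channels with the smallest values of $\lambda_n$.
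- If $S_{t_n}=S^g$, then $\Delta_n\ge\ell_n(g)-\ell_n(\chi)$.
- If $|S^0\setminus S^1|=1$ and $t_n$ is irregular, then $\Delta_n\ge1$. Indeed, $S_{t_n}$ contains either a channel outside $S^0\cup S^1$ or both channels of $S^0\triangle S^1$.

Given the past, a run is empty with probability at least $1/2$. Applying (4) conditionally on $(\chi,\ell)$ gives

$$
\mathbb E[J_\pi-J_{\pi^\chi}]\ge c\rho^2\,\mathbb E\Big[U^++\sum_{n\le n_0}\Delta_n\Big]-C.\tag{6}
$$

*The reduction.* A bandit player simulates $\pi$ and the channel process. If $S_{t_n}=S^g$, it plays $x_n=g$. If $t_n$ is irregular and is a probe round with $F=\{j\}\subseteq S^g\setminus S^{1-g}$, it also plays $g$. In all other cases it plays 0.

The losses enter the process only through probes of a single channel $j\in S^g\setminus S^{1-g}$ in a round $t_n$, and then only through $\ell_n(g)$. If $j$ is scheduled, the player has played $g$ and has seen this loss. If $j$ is not scheduled, its state is never needed, because later tilts use only states from noisy rounds. The simulation is therefore exact.

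Let $I'$ count the irregular rounds among $t_1,\dots,t_{n_0}$. The player's excess loss is at most $\sum_n\Delta_n+I'$, and it switches at most $U+2I'$ times. We always have $I'\le I$. When $|S^0\setminus S^1|=1$, we also have $I'\le\sum_n\Delta_n$. The left side of (5) is thus at most $1+4\,\mathbb E[U^++\sum_n\Delta_n]$.

Combining this with (6) proves the bound on average over the channel sequence. Some realization attains at least the average. ∎

## Appendix C: Proof of Lemma 6

We use three tolls. The first discourages irregular sets, the second discourages departures from the benchmark's matching rule, and the third charges for changes.

Suppose that $B_t=1$. Let $z^g$ be the array of states of the channels $\sigma^g(1),\dots,\sigma^g(M)$ in the current run, and put $\boldsymbol\alpha^g=\boldsymbol\alpha(z^g)$.

Let $\hat z$ equal $z^0$ in shared columns and $z^0+z^1-\frac12$ in private columns. Let $\hat h_r$ be the value at $\hat z$ of the multilinear polynomial that agrees with $z\mapsto h(\alpha_r(z))$ on binary arrays. Write the coordinates of $V$ as $V_i(\mathbf A)=\phi_i\big((A_r)_{r\in Q_i}\big)$, where $Q_i$ contains a private slot. Define

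$$
\begin{aligned}
\Theta^{(1)}_t&=\sum_{\substack{F\subseteq S_t,\ |F|=k\\ F\not\subseteq S^0,\ F\not\subseteq S^1}}u\big(A_t(F)\big),\\
\Theta^{(2)}_t&=-2\sum_{r=1}^M\hat h_r\sum_{j\in S_t\cap\{\sigma^0(r),\sigma^1(r)\}}h\big(A_t(j)\big),\\
\Theta^{(3)}_t&=-\sum_{g=0}^1\ \sum_{i:\ \sigma^g(Q_i)\subseteq S_t}\bar V_i(\boldsymbol\alpha^g)\,\phi_i\big(A_t(\sigma^g(Q_i))\big).
\end{aligned}
$$

All coefficients depend only on the current run and are bounded by $C$.

*Step 1: Irregular rounds.* The toll $\Theta^{(1)}$ vanishes in regular rounds. An irregular set contains a channel outside $S^0$ and a channel outside $S^1$. Since $2\le k\le M$, it has a $k$-subset containing both. So $\Theta^{(1)}_t\ge c$ in irregular rounds. By Lemma 3, against either benchmark,

$$
\operatorname{Gap}_{\Theta^{(1)}}\ge c\rho\,\big(\mathbb E[I]-L-1\big).\tag{7}
$$

*Step 2: Centering.* Form an array $z$ by taking, for each round $s$ of the run, the row of $z^1$ if $S_s=S^1$ and the row of $z^0$ otherwise. Each choice is made before the row is drawn. Given the run lengths, $z$ is therefore uniform under every policy.

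Put $\boldsymbol\alpha=\boldsymbol\alpha(z)$. The gaps do not change if we replace the last two tolls by

$$
\tilde\Theta^{(2)}_t=\Theta^{(2)}_t+\sum_rh(\alpha_r)^2+\sum_ih(a_i(t-1))^2,\qquad \tilde\Theta^{(3)}_t=\Theta^{(3)}_t+\|V(\boldsymbol\alpha)\|.
$$

Here (F1) justifies the term involving $a_i(t-1)$.

Let $\mathcal R_t\in\mathcal G_t$ be the event that $B_t=1$ and that round $t$ and all rounds of its run are regular. On $\mathcal R_t$, write $S_t=S^g$ and $\mathbf A=(A_t(\sigma^g(r)))_{r\in[M]}$. Both $z$ and $\mathbf A$ are then determined by $\mathcal G_t$.

Each private entry of $\hat z$ is the corresponding entry of $z$ plus a centered unobserved bit, and distinct entries use distinct bits. By (F2) and multilinearity, $\mathbb E[\hat h_r\mid\mathcal G_t]=h(\alpha_r)$. Since $h$ is injective and ages are bounded, on $\mathcal R_t$ we get

$$
\mathbb E\big[\tilde\Theta^{(2)}_t\mid\mathcal G_t\big]=\sum_r\big(h(A_r)-h(\alpha_r)\big)^2\ge c\,\mathbb I_{\mathbf A\ne\boldsymbol\alpha}.
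$$

Each $Q_i$ contains a private slot, so the terms of $\Theta^{(3)}$ with index $1-g$ are absent. Hence, on $\mathcal R_t$,

$$
\tilde\Theta^{(3)}_t=\|V(\boldsymbol\alpha)\|-\big\langle V(\mathbf A),\bar V(\boldsymbol\alpha^g)\big\rangle\ge c\,\mathbb I_{\bar V(\boldsymbol\alpha)\ne\bar V(\boldsymbol\alpha^g)}-C\,\mathbb I_{\mathbf A\ne\boldsymbol\alpha}.
$$

Let $\Theta'=K\Theta^{(2)}+\Theta^{(3)}$ for a large constant $K$, and let $\tilde\Theta'$ be its centered version. Then

$$
\mathbb E\big[\tilde\Theta'_t\mid\mathcal G_t\big]\ge c\,\mathbb P\big(\bar V(\boldsymbol\alpha)\ne\bar V(\boldsymbol\alpha^g)\mid\mathcal G_t\big)\quad\text{on }\mathcal R_t.\tag{8}
$$

For the benchmark $\pi^g$ we have $\mathbf A=\boldsymbol\alpha=\boldsymbol\alpha^g$, so the left side is zero. For any policy, $\tilde\Theta'_t\ge-C$ always. There are at most $I$ bursts at which $\mathcal R_t$ fails, because each irregular round belongs to one block.

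*Step 3: First changes.* Suppose that $t$ is a first change and $\mathcal N_t\cap\mathcal R_t$ holds. Then $S_{\tau+1}=\dots=S_{t-1}=S^{1-g}$. In the row of $z^g$ for round $\tau+1$, all shared entries equal 1. The private entries of that row and of all later rows are unobserved.

Fix the remaining entries of $z^g$. By (c), some filling of those private entries gives $\bar V(\boldsymbol\alpha^g)\ne\bar V(\boldsymbol\alpha)$. By (F2), the probability in (8) is therefore at least $2^{-ML}$.

By Lemma 3, the expected number of first changes at which $\mathcal N_t\cap\mathcal R_t$ holds is at least $\rho(\mathbb E[U_1]-1)-\mathbb E[I]$. Thus, against either benchmark,

$$
\operatorname{Gap}_{\Theta'}\ge c\rho\,\big(\mathbb E[U_1]-1\big)-C\,\mathbb E[I].\tag{9}
$$

*Step 4: Combination.* By (3) and (9), for a large constant $K'$ the toll $K'\rho^{-1}\Theta'$ has gap at least $\mathbb E[U]-C-C\rho^{-1}\mathbb E[I]$. By (7), adding $K''\rho^{-2}\Theta^{(1)}$ for a large constant $K''$ gives a gap of at least $\mathbb E[U+I]-C\rho^{-1}$. The coefficients of the sum are bounded by $C\rho^{-2}$, so it is a deterrent. ∎

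## Appendix D: Proof of Theorem 4

Fix $X$, and let $\mathcal F_t$ be the history through round $t$. A client of age $a$ that uses channel $j$ in round $t$ has $a_i(t)-1=a\,(1-X_t(j))$. It takes a new label with probability $1/a$. Each channel in $S_t^*$ is the partner of exactly one occupied channel. Therefore

$$
\begin{aligned}
\mathbb E[m_{t,t}(j)\mid\mathcal F_{t-1}]&=q_t(j)\,(1-X_t(j)),\\
\mathbb E[m_{s,t}(j)\mid\mathcal F_{t-1}]&=m_{s,t-1}(j)\,(1-X_t(j))\qquad(s<t).
\end{aligned}
$$

Iterating gives

$$
\mathbb E[m_{s,t}(j)\mid\mathcal F_{s-1}]=q_s(j)\prod_{v=s}^t(1-X_v(j)).\tag{10}
$$

In particular, $m_{s,t}(j)=0$ for $t\ge s+L$. Put

$$
d_s(j)=\sum_{t=s}^T\prod_{v=s}^t(1-X_v(j))\le L.
$$

For $s>T-L+1$, define $\hat d_s$ by stopping its sum at $T$. Then $\mathbb E[\hat d_s(j)\mid\mathcal F_{s-1}]=d_s(j)$ for all $s$.

Since $\sum_i(a_i(t)-1)=\sum_{s\le t}\sum_jm_{s,t}(j)$, equation (10) gives

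$$
\mathbb E[J_\pi]=MT+\mathbb E\sum_{s,j}q_s(j)d_s(j),\qquad \mathbb E\sum_ia_i(t)\le M(L+1).
$$

A fixed matching with channel set $S$ costs exactly $MT+\sum_s\sum_{j\in S}d_s(j)$.

Each copy of exponential weights receives its loss before it is used again. Apply the standard second-order bound for nonnegative losses to each copy. By the Cauchy–Schwarz inequality, the regret is at most

$$
\frac{LM\ln N}{\eta}+\frac{\eta M}{2}\sum_s\mathbb E\sum_jq_s(j)\hat d_s(j)^2.
$$

We have $q_s(j)\hat d_s(j)\le L\big(\max_ia_i(s-1)+L\big)$, and the right side is $\mathcal F_{s-1}$-measurable. Hence

$$
\mathbb E\sum_jq_s(j)\hat d_s(j)^2\le NL^2\big(M(L+1)+L\big)\le3MNL^3.
$$

Substituting the value of $\eta$ proves the theorem. ∎
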